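# Monotone mean squared error in static forecasting of stationary time series: possible, but not by local averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a weakly universally consistent static forecast can have a mean squared error that never increases with the sample size. We construct such a forecast, without randomization, for stationary and ergodic time series with square integrable responses. For responses in $[0,1]$, monotonicity costs a constant factor in the sample size and an additive term of optimal order $1/n$, and forecasts in $[0,1+\varepsilon]$ suffice for any $\varepsilon>0$. Forecasts in $[0,1]$ do not suffice: no deterministic local averaging estimate is both universally consistent and monotone from a sample size that is the same for all processes. The same impossibility holds for classification rules, even randomized ones, in contrast to the case of independent data. For deterministic classification rules, the smallest achievable worst-case increase of the error probability between two large sample sizes is asymptotically $1/2$.

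*AMS classification:* Primary 62G05; secondary 62M20, 60G25.

*Key words and phrases:* dependent data, static forecasting, mean squared error, monotone learning, weak consistency.

## 1 Introduction

Let $((X_t,Y_t))_{t\in\mathbb Z}$ be a stationary sequence in $\mathbb R^d\times\mathbb R$ with $\mathbf EY_0^2<\infty$, and put
$$m=\mathbf E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}.$$
A static forecast $m_n$ is a measurable function of $X_0$ and $\mathcal D_{-n}^{-1}=((X_t,Y_t))_{-n\le t\le-1}$. Its risk is
$$R(m_n)=\mathbf E|Y_0-m_n|^2=\mathbf E|Y_0-m|^2+\mathbf E|m_n-m|^2 .$$
Felber, Jones, Kohler and Walk (2011) combined local averaging or least squares experts to obtain
$$\mathbf E|m_n-m|^2\to0\qquad(n\to\infty)\tag{1}$$
for every such sequence that is also ergodic. This property is called weak universal consistency.

If the distribution is known, one can use $\mathbf E\{Y_0\mid X_0,\mathcal D_{-n}^{-1}\}$, and then the convergence in (1) is monotone. We determine how far this improvement of (1) is available when the distribution is unknown. A sequence $(m_n)$ is called *monotone* for a process if
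$$R(m_{n+1})\le R(m_n)\qquad\text{for all }n\ge1.\tag{2}$$

Earlier work on static forecasting studies modes of convergence and moment conditions; see Ornstein (1978), Algoet (1992), Morvai, Yakowitz and Györfi (1996), Morvai, Yakowitz and Algoet (1997) and Morvai and Weiss (2011). We know of no result on (2) for general stationary data.

For independent and identically distributed data, Devroye, Györfi and Lugosi (1996, Problem 6.16) conjectured that no universally consistent classification rule has a monotone error probability. Pestov (2022) disproved this. Bousquet et al. (2022) showed how to make any classification rule monotone while essentially keeping its performance. Mhammedi (2021) obtained monotonicity with high probability for bounded losses, allowing certain martingale-type dependence. These arguments certify an update by statistical estimates of its effect. Ergodicity alone gives no rate for such estimates.

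For stationary data the answer depends on the values a forecast may take. Real-valued forecasts can satisfy both (1) and (2) universally (Theorem 1). For bounded responses, an arbitrarily small enlargement of their range is enough (Theorem 2). Within the range it is impossible (Theorem 3). This excludes deterministic local averaging, and it shows that the conjecture of Devroye, Györfi and Lugosi becomes true for stationary and ergodic data. Theorem 4 gives a sharp quantitative version for deterministic classification rules.

As in Bousquet et al. (2022), we update at sparse sample sizes and pay for updates with a vanishing deliberate degradation. Here the degradation must come from the data alone, and it must work for every stationary process. We obtain it from two linear filters applied to past forecast errors. One multiplies every risk by nearly the same factor. The other removes every bias exactly.

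Section 2 defines the estimates, Section 3 states the results, and Section 4 contains the proofs.

## 2 Definition of the estimates

A *forecast of order $k$* is a measurable function $\varphi$ of $(X_0,\mathcal D_{-k}^{-1})$. Its value on the data shifted to time $t$ is written $\varphi_t$. Put $T_B(a)=\max\{-B,\min\{a,B\}\}$ and $[a]=\max\{0,\min\{a,1\}\}$.

For a real polynomial $p(z)=1+\pi_1z+\dots+\pi_Nz^N$, define the *filtered forecast*
$$\varphi^p_t=\varphi_t-\sum_{s=1}^N\pi_s(Y_{t-s}-\varphi_{t-s}).$$
Filtering raises the order by at most $N$.

Next consider a sequential procedure that uses forecasts of order at most $k$. When started at time $s$, it produces predictions $F_t^s$ for $t\ge s$. Its *$N$-average* is
$$\frac1N\sum_{i=0}^{N-1}F_0^{-i},$$
a forecast of order at most $k+N$. This is the averaging device used by Felber et al. (2011). We need the $N$-averages of three procedures, where $0<\eta<1$.

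* $\mathcal A_N(\varphi^1,\dots,\varphi^M)$, for $[0,1]$-valued responses and forecasts. Predict by the weighted mean of the $\varphi_t^i$, with weights proportional to $\exp(-\frac12\sum_{u=s}^{t-1}(Y_u-\varphi_u^i)^2)$.

* $\mathcal B_{N,\eta,B}(\varphi,\psi)$, for real responses and forecasts bounded by $B$. Start with $w_s=0$ and put
$$F_t=\varphi_t+w_t(\psi_t-\varphi_t),\qquad w_{t+1}=\Big[w_t+\frac{\eta}{4B^2}(\psi_t-\varphi_t)(Y_t-F_t)\Big].$$

* $\mathcal C_{N,\eta}(\varphi)$, for $[0,1]$-valued responses and forecasts. Start with $b_s=0$ and put
$$F_t=[\varphi_t+b_t],\qquad b_{t+1}=b_t+\eta(Y_t-F_t).$$

Let $(f_n)$ be any sequence of forecasts with $f_n$ of order $n$, for instance one of the estimates of Felber et al. (2011). Each of the following three constructions gives integers $N_j$ and forecasts $g_j$.

**First estimate.** Put $N_j=16^j$, $\theta_j=4^{-j}$ and $\eta_j=1-e^{-\theta_j}$. Let
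$$p_0(z)=1+3z,\qquad p_j(z)=(1-e^{\theta_j}z)\sum_{s=0}^{N_j-1}(e^{-\theta_j}z)^s\quad(j\ge1).$$
Starting from $h_0=0$, define
$$h_j=\mathcal B_{N_j,\eta_j,j}(h_{j-1},T_j(f_{N_j}))\quad(j\ge1),\qquad g_j=h_j^{p_j}\quad(j\ge0).$$
By induction, $|h_j|\le j$.

For the other two estimates, the responses and the $f_n$ take values in $[0,1]$.

**Second estimate.** Lemma 3 below provides an absolute constant $c_1$ and real polynomials $P_N$ of degree at most $N$ such that
$$P_N(0)=1,\qquad P_N(1)=0,\qquad \max_{|z|=1}|P_N(z)|^2\le1+\frac{c_1}N.\tag{3}$$
Given $0<\varepsilon\le1$, put
$$c=c_1+1+2\ln3,\quad \lambda=\frac{\varepsilon}{1+\sqrt{c_1}},\quad q=\lceil c/\lambda^2\rceil,\quad N_j=q^j,\quad\kappa_j=N_j^{-1/2}.$$
Starting from $v_0=2$, define for $j\ge1$
$$h_j=\mathcal A_{N_j}([v_{j-1}],[v_{j-1}-\kappa_{j-1}],f_{N_j}),\qquad v_j=\max\{h_j^{P_{N_j}}+\kappa_j,\,0\}.$$
For $j\ge0$ put $g_j=[v_j]+\lambda(v_j-[v_j])$.

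**Third estimate.** Start with $g_0=0$ and $\kappa_0=N_0=1$. For $j\ge1$ put $\eta_j=\kappa_{j-1}^2/4$, $\kappa_j=\eta_j/(2j)$, $N_j=\lceil2/(\eta_j\kappa_j)\rceil$, and
$$h_j=\mathcal C_{N_j,\eta_j}\big(\mathcal A_{N_j}([g_{j-1}+\kappa_{j-1}],[g_{j-1}-\kappa_{j-1}],f_{N_j})\big),\qquad g_j=(1-\eta_j)h_j+\frac{\eta_j}{j}.$$

In all three cases $N_j\ge3N_{j-1}$. Hence, by induction, $g_j$ has order at most $3N_j$, while $g_0$ has order at most one. Using the $i$-th construction, we set
$$m_n^{(i)}=\begin{cases}g_0&\text{if }1\le n<3N_1,\\ g_j&\text{if }3N_j\le n<3N_{j+1},\ j\ge1.\end{cases}$$

## 3 Main results

**Theorem 1.** *For every stationary sequence with $\mathbf EY_0^2<\infty$, the estimate $(m_n^{(1)})$ is monotone, and*
$$R(m_n^{(1)})\le e^{4/\sqrt l}\Big(R(T_j(f_l))+\frac{8j^2}{\sqrt l}\Big)\qquad(l=16^j,\ j\ge1,\ n\ge3l).$$
*If $(f_n)$ is weakly universally consistent, then so is $(m_n^{(1)})$.*

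**Theorem 2.** *Let the responses and the $f_n$ take values in $[0,1]$.*

*a) The estimate $(m_n^{(2)})$ takes values in $[0,1+\varepsilon]$. For every stationary sequence it is monotone, and*
$$R(m_n^{(2)})\le R(f_l)+\frac cl\qquad(l=q^j,\ j\ge1,\ n\ge3l).$$

*b) The order $1/l$ cannot be improved. For any integers $q\ge2$ and $K\ge1$ there are constant forecasts $f_l$ with the following property. Suppose that, for all i.i.d. Bernoulli responses with $X_t\equiv0$, an estimate $(m_n)$ is monotone and satisfies $R(m_{Kl})\le R(f_l)+\delta_l$ for $l=q,q^2,\dots$, where $\delta_l$ does not depend on the distribution. Then $\limsup l\delta_l>0$ along these $l$.*

*c) The estimate $(m_n^{(3)})$ takes values in $[0,1]$. For every stationary sequence its risk is nonincreasing from some index on, and this index depends only on $\mathbf EY_0$.*

*Both $(m_n^{(2)})$ and $(m_n^{(3)})$ satisfy (1) whenever $(f_n)$ does.*

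The remaining results already hold for $X_t\equiv0$ and $Y_t\in\{0,1\}$. A *periodic process* is a periodic binary sequence with a uniformly distributed phase. It is stationary and ergodic, and it satisfies $m=Y_0$.

**Theorem 3.** *Let $m_n:\{0,1\}^n\to[0,1]$ and $\gamma\in\{1,2\}$, and put $R_n(P)=\mathbf E_P|Y_0-m_n|^\gamma$. Assume that $R_n(P)\to0$ for every periodic process $P$.*

*a) For infinitely many $n$ there is a periodic process $P$ with $R_{n+1}(P)>R_n(P)$. For each such $n$, the same inequality holds for some mixing Markov chain of order $n+1$.*

*b) Assume in addition that for each periodic process $R_n(P)=0$ for all large $n$. Then there is a single stationary and ergodic $P$ with $R_{n+1}(P)>R_n(P)$ for infinitely many $n$.*

For a deterministic classification rule $c_n:\{0,1\}^n\to\{0,1\}$, put $L_n(P)=P\{c_n\ne Y_0\}$. The rule is *universally consistent* if $L_n(P)\to L^*(P)=\mathbf E_P\min\{m,1-m\}$ for all stationary and ergodic $P$. Its worst-case increase after sample size $n$ is
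$$\Delta_n=\sup_{k>n}\ \sup_{P\text{ stationary and ergodic}}\big(L_k(P)-L_n(P)\big).$$

**Theorem 4.** *a) Every universally consistent deterministic rule satisfies $\liminf_n\Delta_n\ge1/2$. Some such rule satisfies $\Delta_n\to1/2$.*

*b) For every such rule and every sequence $0\le\delta_n\to0$, there is a stationary and ergodic $P$ such that*
$$\sup_{k>n}L_k(P)>L_n(P)+\delta_n\qquad\text{for infinitely many }n.$$

**Remarks.**

a) On binary data, a deterministic local averaging estimate takes values in $[0,1]$, since its weights are nonnegative and sum to at most one. So Theorem 3 a) with $\gamma=2$ applies to the kernel and partitioning estimates of Felber et al. (2011), for all admissible parameters. We make no such claim for their least squares estimate, which can leave $[0,1]$, or for their nearest neighbor estimate, which on such data needs auxiliary randomization.

b) For $\gamma=1$, $R_n$ is the error probability of the randomized rule that predicts 1 with probability $m_n$. Thus no universally consistent classification rule, randomized or not, is monotone for all stationary and ergodic processes.

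c) Theorem 3 b) applies, for example, to the relative frequency of ones after the current block of length $k_n$, where $k_n\to\infty$ and $k_n=o(n)$. By Theorem 2 c), its additional assumption cannot be dropped for $\gamma=2$.

d) For i.i.d. data, $\mathbf E|m_n-m|^2$ is the usual expected $L_2$ error. Hence Theorem 1 also gives a monotone universally consistent regression estimate for unbounded responses.

## 4 Proofs

We state five lemmas, then prove the theorems, and finally prove the lemmas. In Lemmas 1 and 2 the data are stationary and $\mathbf EY_0^2<\infty$.

**Lemma 1.** *If $R(\varphi)<\infty$, then*
$$\min_{|z|=1}|p(z)|^2\,R(\varphi)\le R(\varphi^p)\le\max_{|z|=1}|p(z)|^2\,R(\varphi).$$
*If moreover $p(1)=0$, then $\mathbf E\{Y_0-\varphi_0^p\}=0$.*

**Lemma 2.** *Under the range assumptions of Section 2, the following hold.*

*a) $R(\mathcal A_N(\varphi^1,\dots,\varphi^M))\le\min_iR(\varphi^i)+2(\ln M)/N$.*

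*b) $(1-\eta)R(\mathcal B_{N,\eta,B}(\varphi,\psi))\le\min\{R(\varphi),\ R(\psi)+4B^2/(\eta N)\}$.*

*c) For $\chi=\mathcal C_{N,\eta}(\varphi)$ we have $R(\chi)\le R(\varphi)+\eta$ and $|\mathbf E\{\chi_0-Y_0\}|\le2/(\eta N)$.*

**Lemma 3.** *There are an absolute constant $c_1$ and real polynomials $P_N$ of degree at most $N$, for $N\ge1$, that satisfy (3). Their nonconstant coefficients satisfy $\sum_{s=1}^N|\pi_s|\le\sqrt{c_1}$.*

The existence of such polynomials is due to Halász; see Lachance, Saff and Varga (1979) for the sharp bound. We include a short proof.

**Lemma 4.** *Let $\varphi,\psi:\{0,1\}^k\to[0,1]$ and $\gamma\in\{1,2\}$. If $\mathbf E|Y_0-\psi|^\gamma\le\mathbf E|Y_0-\varphi|^\gamma$ for every periodic process, then $\psi=\varphi$.*

**Lemma 5.** *Let $R_n$ be as in Theorem 3, and assume that for each periodic process $R_n=0$ for all large $n$. Let $\delta_n\ge0$ and $\mathcal K_n\subset\{n+1,n+2,\dots\}$. Suppose that for every $\alpha>0$ there are infinitely many $n$ for which some $k\in\mathcal K_n$ and some stationary $Q$ satisfy*
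$$\alpha\,(R_k(Q)-R_n(Q))>\delta_n .$$
*Then there is a stationary and ergodic $P$ such that, for infinitely many $n$, some $k\in\mathcal K_n$ satisfies $R_k(P)-R_n(P)>\delta_n$.*

### 4.1 Proof of Theorem 1

Let $j\ge1$, $a=e^{-\theta_j}$ and $|z|=1$. Since $|1-z/a|=|1-az|/a$, we have
$$|p_j(z)|=e^{\theta_j}\,|1-(az)^{N_j}|.$$
Also $a^{N_j}=e^{-1/\theta_j}\le\theta_j/8$, because $\theta_j\le1/4$. Therefore
$$e^{\theta_j}\le|p_j(z)|^2\le e^{3\theta_j}.$$
The lower bound also holds for $j=0$, since $|p_0(z)|^2\ge4$.

By Lemma 1, Lemma 2 b) and $4\theta_j=\theta_{j-1}$,
$$R(g_j)\le e^{3\theta_j}R(h_j)\le e^{4\theta_j}R(h_{j-1})=e^{\theta_{j-1}}R(h_{j-1})\le R(g_{j-1}).$$
This proves monotonicity.

The second bound in Lemma 2 b), together with $\eta_j\ge\theta_j/2$, gives
$$R(g_j)\le e^{4\theta_j}\big(R(T_j(f_{N_j}))+8j^2\theta_j\big).$$
Since $\theta_j=N_j^{-1/2}$, this and monotonicity yield the stated inequality.

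Finally, if $(f_n)$ satisfies (1), then
$$\mathbf E|T_j(f_{N_j})-m|^2\le2\mathbf E|f_{N_j}-m|^2+2\mathbf E|T_j(m)-m|^2\to0 .$$
Hence $\limsup_jR(g_j)\le\mathbf E|Y_0-m|^2$, which is (1) for $(m_n^{(1)})$. □

### 4.2 Proof of Theorem 2

Throughout we use that projecting a forecast onto $[0,1]$ or onto $[0,\infty)$ cannot increase its risk.

**a)** Lemma 3 gives $0\le v_j\le2+\sqrt{c_1}$. Hence $0\le g_j\le1+\varepsilon$.

For $y\in[0,1]$ and real $v$, put $o=v-[v]$. Then $o\,([v]-y)\ge0$, and expanding the squares gives
$$(1-\lambda^2)([v]-y)^2+\lambda^2(v-y)^2\le([v]+\lambda o-y)^2\le(v-y)^2.\tag{4}$$

*Each $g_j$ can be improved by a margin that does not depend on the process.* We have $\mathbf E\{v_j-Y_0\}\ge\kappa_j$. For $j\ge1$ this follows from Lemma 1, and for $j=0$ it is immediate. Consequently
$$R([v_j-\kappa_j])\le R(v_j)-2\kappa_j\mathbf E\{v_j-Y_0\}+\kappa_j^2\le R(v_j)-\kappa_j^2 .$$
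Put $\rho_j=\min\{R([v_j]),R([v_j-\kappa_j])\}$. The left inequality in (4) now gives
$$R(g_j)\ge\rho_j+\lambda^2\kappa_j^2.\tag{5}$$

*The next update costs no more than this margin.* Let $j\ge1$. The filtered forecast $h_j^{P_{N_j}}$ is unbiased, so adding $\kappa_j$ raises its risk by exactly $\kappa_j^2$. Using (4), (3), Lemma 1, $R(h_j)\le1$ and Lemma 2 a), we get
$$R(g_j)\le R(v_j)\le R(h_j)+\frac{c_1+1}{N_j}\le\min\{\rho_{j-1},R(f_{N_j})\}+\frac c{N_j}.\tag{6}$$
The choice of $q$ gives $c/N_j\le\lambda^2\kappa_{j-1}^2$. So (5) and (6) imply $R(g_j)\le R(g_{j-1})$. The risk bound follows from (6) and monotonicity, and it implies the consistency assertion.

**b)** Put $f_{q^j}=\frac12+\frac14(-1)^jq^{-j/2}$, and $f_l=1/2$ for all other $l$. Fix $l=q^j$, and let $\vartheta=f_l$, $\vartheta'=f_{ql}$ and $n=Kql$. By the assumed bound and monotonicity,
$$\mathbf E_\vartheta(m_n-\vartheta)^2\le\delta_l,\qquad\mathbf E_{\vartheta'}(m_n-\vartheta')^2\le\delta_{ql}.$$
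Both parameters lie in $[1/4,3/4]$, and $1/(16l)\le(\vartheta-\vartheta')^2\le1/(4l)$. The Kullback–Leibler divergence between the two samples is therefore at most
$$\frac{n(\vartheta-\vartheta')^2}{\vartheta'(1-\vartheta')}\le2Kq .$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $e^{-2Kq}/2$. Apply this to the test that chooses the parameter nearer to $m_n$. We obtain
$$\delta_l+\delta_{ql}\ge\frac{(\vartheta-\vartheta')^2}{8}e^{-2Kq}\ge\frac{e^{-2Kq}}{128\,l}.$$

**c)** Both $g_j$ and $h_j$ take values in $[0,1]$, and $|g_j-h_j|\le\eta_j$. Hence $R(g_j)\le R(h_j)+2\eta_j$. Since $2(\ln3)/N_j\le\eta_j$, parts a) and c) of Lemma 2 give
$$R(g_j)\le\min\{R([g_{j-1}+\kappa_{j-1}]),\,R([g_{j-1}-\kappa_{j-1}]),\,R(f_{N_j})\}+\kappa_{j-1}^2.\tag{7}$$
This proves the consistency assertion.

If $\mathbf EY_0=0$ or $j\ge2/\mathbf EY_0$, then $|1/j-\mathbf EY_0|\ge1/j$. For such $j$, Lemma 2 c) gives
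$$|\mathbf E\{g_j-Y_0\}|\ge\frac{\eta_j}j-\frac2{\eta_jN_j}\ge\kappa_j .$$
Thus one of the forecasts $[g_j\pm\kappa_j]$ has risk at most $R(g_j)-\kappa_j^2$. By (7), $R(g_{j+1})\le R(g_j)$. □

### 4.3 Proof of Theorem 3

**a)** Suppose that $R_{n+1}(P)\le R_n(P)$ for all $n\ge N$ and all periodic $P$. Regard $m_n$ as a function of $n+1$ symbols. Lemma 4 gives $m_{n+1}=m_n$ for all $n\ge N$.

Now consider the periodic process that repeats the word $0^{N+1}1$. The block $0^N$ is followed by each of the two symbols with positive probability. Hence $R_n=R_N>0$ for all $n\ge N$, which is a contradiction.

Next let $R_{n+1}(P)>R_n(P)$. The inequality persists if $P$ is mixed with a sufficiently small multiple of the fair coin measure. Take the stationary Markov chain of order $n+1$ that has the same law of $(n+2)$-blocks as this mixture. It has the same two risks. All its transition probabilities are positive, so it is mixing.

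**b)** By a), Lemma 5 applies with $\mathcal K_n=\{n+1\}$ and $\delta_n=0$. □

### 4.4 Proof of Theorem 4

**a)** We use sequences that contradict every prediction, as in Cover (1965). The recursion
$$y_t=1-c_k(y_{t-k},\dots,y_{t-1})$$
has a periodic solution, because it has finitely many states. Let $Q_k$ be the corresponding periodic process. Then $L_k(Q_k)=1$.

Let $Q$ be the weak limit of a subsequence of $(Q_k)$. It is stationary. For fixed $n$, the map $L_n$ is weakly continuous, so
$$\Delta_n\ge\sup_{k>n}(1-L_n(Q_k))\ge1-L_n(Q).$$
By the ergodic decomposition and bounded convergence, $L_n(Q)$ converges to an average of Bayes errors. This average is at most $1/2$, which proves the lower bound.

For the upper bound, let $(f_n)$ be weakly universally consistent. Put $N_j=2^j$, $c^{(0)}=0$ and $\psi^{(j)}=\mathbf 1\{f_{N_j}>1/2\}$. Write $L(\varphi)=\mathbf E|Y_0-\varphi|$.

Given $M$ experts in $[0,1]$ and a horizon $N$, exponential weighting for the absolute loss has regret at most $\sqrt{(N/2)\ln M}$ (Cesa-Bianchi and Lugosi (2006), Theorem 2.2). Apply this procedure to $c^{(0)},\dots,c^{(j-1)},\psi^{(j)}$, and let $a^{(j)}$ be its $N_j$-average. By (8) below,
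$$L(a^{(j)})\le\min\Big\{\min_{i<j}L(c^{(i)}),\ L(\psi^{(j)})\Big\}+r_j,\qquad r_j=\sqrt{\frac{\ln(j+1)}{2N_j}} .$$
Set $c^{(j)}=\mathbf 1\{a^{(j)}>1/2\}$. This rule has order at most $2N_j$. Use it for $2N_j\le n<2N_{j+1}$, and use $c^{(0)}$ for $n<2N_1$.

We have $L(c^{(j)})\le2L(a^{(j)})$. Hence, for $i<j$ and every stationary process,
$$L(c^{(j)})-L(c^{(i)})\le\min\{L(c^{(i)})+2r_j,\ 1-L(c^{(i)})\}\le\frac12+r_j .$$
Therefore $\limsup_n\Delta_n\le1/2$.

It remains to check consistency. Put $c^*=\mathbf 1\{m>1/2\}$. Every $[0,1]$-valued forecast $\varphi$ satisfies
$$L(\varphi)-L^*=\mathbf E\{|2m-1|\,|\varphi-c^*|\}.$$
It follows that $L(\psi^{(j)})-L^*\le2\mathbf E|f_{N_j}-m|\to0$, and so $L(a^{(j)})\to L^*$. Since $|c^{(j)}-c^*|\le2|a^{(j)}-c^*|$, also $L(c^{(j)})\to L^*$.

**b)** For a periodic process, $L_n$ tends to zero and is an integer multiple of the reciprocal of the period. So it vanishes for all large $n$. By a), Lemma 5 applies with $\mathcal K_n=\{n+1,n+2,\dots\}$. □

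### 4.5 Proofs of Lemmas 1–5

*Proof of Lemma 1.* The sequence $e_t=Y_t-\varphi_t$ is stationary and square integrable. Let $\sigma$ be the spectral measure of the uncentered moments $\mathbf E\{e_0e_t\}$. Its total mass is $R(\varphi)$. Since
$$Y_0-\varphi_0^p=e_0+\sum_{s=1}^N\pi_se_{-s},$$
we have $R(\varphi^p)=\int|p|^2\,d\sigma$ and $\mathbf E\{Y_0-\varphi_0^p\}=p(1)\,\mathbf Ee_0$. □

*Proof of Lemma 2.* Let $\bar F$ be the $N$-average of a procedure, and let $\ell$ be convex. Jensen's inequality and stationarity give
$$\mathbf E\,\ell(Y_0-\bar F)\le\frac1N\,\mathbf E\sum_{t=0}^{N-1}\ell(Y_t-F_t^0),\tag{8}$$
with equality if $\ell$ is linear. It therefore suffices to bound sums along a run started at time 0. All sums below are over $0\le t<N$, and $r_t=Y_t-F_t^0$.

a) Lemma 1 of Felber et al. (2011), applied after centering with bound $1/2$, states that
$$\sum r_t^2\le\min_i\sum(Y_t-\varphi_t^i)^2+2\ln M .$$

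b) We follow the analysis of gradient descent in Cesa-Bianchi, Long and Warmuth (1996). Put $D_t=\psi_t-\varphi_t$ and $\beta=\eta/(4B^2)$, so that $\beta D_t^2\le\eta$. For $u\in\{0,1\}$ put $\tilde r_t=Y_t-\varphi_t-uD_t$. Then $(w_t-u)D_t=\tilde r_t-r_t$. Projection onto $[0,1]$ does not increase the distance to $u$, and so
$$(w_{t+1}-u)^2-(w_t-u)^2\le2\beta r_t(\tilde r_t-r_t)+\beta^2D_t^2r_t^2\le\beta\big(\tilde r_t^{\,2}-(1-\eta)r_t^2\big).$$
Summing and using $w_0=0$ gives
$$(1-\eta)\sum r_t^2\le\sum\tilde r_t^{\,2}+u^2/\beta .$$
Now take $u=0$ and $u=1$.

c) If $b_t>1$ then $r_t\le0$, and if $b_t<-1$ then $r_t\ge0$. Hence $|b_t|\le2$ for all $t$, and $|\sum r_t|=|b_N|/\eta\le2/\eta$. This gives the bias bound.

Put $o_t=\varphi_t+b_t-F_t^0$. Then $r_to_t\le0$, so
$$(Y_t-\varphi_t)^2=(r_t+b_t-o_t)^2\ge r_t^2+2r_tb_t .$$
Finally, $2\sum r_tb_t=b_N^2/\eta-\eta\sum r_t^2\ge-\eta N$. This gives the risk bound. □

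*Proof of Lemma 3.* Put $M=N+1$, $D(\omega)=M^{-1}\sum_{s=0}^Ne^{is\omega}$ and $\tau=1-|D|^2$. Then $\tau$ is an even trigonometric polynomial of degree $N$ with $0\le\tau\le1$ and $\tau(0)=0$.

By the Fejér–Riesz theorem, $\tau(\omega)=|Q(e^{i\omega})|^2$ for a real polynomial $Q$ of degree at most $N$ without zeros in $|z|<1$. Thus $Q(1)=0$, and Jensen's formula gives
$$\ln Q(0)^2=\frac1{2\pi}\int_{-\pi}^\pi\ln\tau(\omega)\,d\omega .$$

For $2\pi/M\le|\omega|\le\pi$ we have $|D|\le\pi/(M|\omega|)\le1/2$, so $-\ln\tau\le2|D|^2$. This range contributes at most $4\pi/M$ to the integral of $-\ln\tau$.

For $|\omega|\le2\pi/M$, keep only the terms with $|r-s|\le M/2$ in
$$\tau(\omega)=\frac2{M^2}\sum_{r,s=0}^N\sin^2\frac{(r-s)\omega}2 .$$
This gives $\tau(\omega)\ge c'(M\omega)^2$ with an absolute constant $c'>0$. So this range also contributes $O(1/M)$.

Hence $Q(0)^2\ge e^{-c''/N}$ for an absolute constant $c''$, and $P_N=Q/Q(0)$ satisfies (3). Parseval's identity gives $\sum_{s=1}^N\pi_s^2\le c_1/N$. The last assertion follows by the Cauchy–Schwarz inequality. □

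*Proof of Lemma 4.* Consider the directed graph on $\{0,1\}^k$ in which the edge $(w,y)$ appends $y$ to $w$ and deletes the oldest symbol. Give this edge the weight
$$G(w,y)=|y-\varphi(w)|^\gamma-|y-\psi(w)|^\gamma .$$
Closed walks correspond to periodic sequences, so by assumption each has nonnegative weight. Therefore the minimal weight $V(w)$ of a finite walk ending in $w$ exists. For an edge $(w,y)$ leading to $w'$,
$$V(w')\le V(w)+G(w,y).\tag{9}$$

Let $w$ minimize $V$. By (9), $G(w,0)\ge0$ and $G(w,1)\ge0$. Since both forecasts lie in $[0,1]$, the first inequality gives $\varphi(w)\ge\psi(w)$ and the second gives $\varphi(w)\le\psi(w)$. So $\varphi(w)=\psi(w)$, and both edges leaving $w$ have weight zero.

By (9) again, both successors of $w$ minimize $V$. Every vertex can be reached from $w$, so $\varphi=\psi$ everywhere. □

*Proof of Lemma 5.* The set $\mathcal M$ of stationary laws on $\{0,1\}^{\mathbb Z}$ is compact and metrizable in the weak topology. The ergodic laws form a dense $G_\delta$ subset, and the periodic laws are dense (Parthasarathy (1961)). Each $R_n$ is continuous and affine on $\mathcal M$. Hence the sets
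$$\mathcal F_N=\{P:\ R_k(P)-R_n(P)\le\delta_n\text{ for all }n\ge N,\ k\in\mathcal K_n\}$$
are closed.

Suppose that $\mathcal F_N$ has an interior point. Then it has a periodic interior point $P_0$. For some $\alpha>0$, it contains $(1-\alpha)P_0+\alpha Q$ for every $Q\in\mathcal M$. For large $n$ we have $R_n(P_0)=0\le R_k(P_0)$, and therefore
$$\alpha\,(R_k(Q)-R_n(Q))\le\delta_n\qquad(k\in\mathcal K_n,\ Q\in\mathcal M).$$
This contradicts the assumption.

So every $\mathcal F_N$ is nowhere dense. By Baire's theorem, some ergodic $P$ belongs to none of them. □

## References

[1] Algoet, P. (1992). Universal schemes for prediction, gambling and portfolio selection. *Ann. Probab.* **20**, pp. 901–941.

[2] Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. (2022). Monotone learning. *Proceedings of the 35th Conference on Learning Theory.*

[3] Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks* **7**, pp. 604–619.

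[4] Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press, New York.

[5] Cover, T. (1965). Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, pp. 263–272.

[6] Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

[7] Felber, T., Jones, D., Kohler, M., and Walk, H. (2011). Weakly universally consistent static forecasting of stationary and ergodic time series via local averaging and least squares estimates. Preprint, September 6, 2011.

[8] Lachance, M., Saff, E. B., and Varga, R. S. (1979). Inequalities for polynomials with a prescribed zero. *Math. Z.* **168**, pp. 105–116.

[9] Mhammedi, Z. (2021). Risk monotonicity in statistical learning. *Advances in Neural Information Processing Systems* **34**.

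[10] Morvai, G., and Weiss, B. (2011). Nonparametric sequential prediction for stationary processes. *Ann. Probab.* **39**, pp. 1137–1160.

[11] Morvai, G., Yakowitz, S., and Algoet, P. (1997). Weakly convergent nonparametric forecasting of stationary time series. *IEEE Trans. Inform. Theory* **43**, pp. 483–498.

[12] Morvai, G., Yakowitz, S., and Györfi, L. (1996). Nonparametric inference for ergodic, stationary time series. *Ann. Statist.* **24**, pp. 370–379.

[13] Ornstein, D. (1978). Guessing the next output of a stationary process. *Israel J. Math.* **30**, pp. 292–296.

[14] Parthasarathy, K. R. (1961). On the category of ergodic measures. *Illinois J. Math.* **5**, pp. 648–656.

[15] Pestov, V. (2022). A universally consistent learning rule with a universally monotone error. *J. Mach. Learn. Res.* **23**.
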